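# Classification with Noisy Labels at the Optimal Distribution-Free Price

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many noisy labels are needed to do the work of $m$ clean labels when nothing is assumed about the learning algorithm or the data distribution. Two problems are treated. The first is whether every algorithm, and not only every loss function, can be carried over to noisy labels. We prove that, for any learner, any bounded loss and any invertible class-conditional noise, a non-negative reweighting of the learner's own predictions comes within $\epsilon$ of its clean risk on every distribution, using $\tilde O(m/\epsilon)$ noisy examples. The previous general bound was $O(m/\epsilon^2)$. No model of the conditional probability is needed, and the noise rates need only be known to accuracy about $\epsilon$. The second problem is the exact price. For binary labels, the worst-case ratio of noisy to clean sample complexity is $\Theta(1/\epsilon)$ for the 0-1 loss and $\Theta(1/\sqrt\epsilon)$ for the square loss. The price is governed by the mass near anchor points, the same points that make the noise rates identifiable.

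## 1 Introduction

Most learning algorithms are designed and analyzed for correct labels, while the labels that can be collected cheaply are often wrong. It is therefore important to know how much of an algorithm's performance can be recovered from noisy labels, and at what cost in data.

For class-conditional noise, Liu and Tao [1] showed that importance reweighting makes any surrogate loss usable. Their Theorem 1 retains the clean consistency rate provided that the noise rates and the conditional probability $P(\hat Y|X)$ are accurately estimated. This is a strong proviso, since these quantities already determine the Bayes classifier, and they name it as the main remaining difficulty. They also showed that the noise rates can be read off at inputs whose clean label is certain, now called *anchor points*.

Results of this kind transfer a generalization bound for a fixed function class. A learner may be much better than any such bound, because it exploits structure in the distribution. We therefore compare with the risk that the learner actually attains, on each distribution separately.

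Anchor points are the obstacle. A clean label that is positive with probability $q$ has variance about $q$, whereas the variance of a noisy label stays bounded below. A comparison of variances thus loses a factor $1/q$, which is unbounded under the very assumption that identifies the noise rates.

We show that no such assumption on $q$ is needed.

- For any number of classes, every learner with $m$ clean examples is matched from $n$ noisy examples up to an additive $\tilde O(m/n)$ (Theorem 1). The previous general bound was $O(\sqrt{m/n})$.
- For two classes, we find the price up to constants, including its dependence on the mass near anchor points (Theorems 2–4).
- A clean minimax rate $m^{-a}$, with $0<a\le1$, always yields the noisy rate $n^{-a/(1+a)}$. This exponent cannot be improved (Corollary 2).

### 1.1 Related Works

Random classification noise was introduced by Angluin and Laird [2]. Natarajan et al. [3] corrected the loss by unbiased estimation. Van Rooyen and Williamson [4] extended this to all invertible corruptions and posed the problem of comparing clean and corrupted minimax risks. In their bounds, corruption changes only constants. Corollary 2 shows that the minimax exponent itself can change, and determines by how much. Estimation of the noise rates is studied in [1], [6], [7], [8]. For particular models, such as VC or Hölder classes, specialized analyses give a smaller overhead than any general theorem can.

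The closest work is the black-box reduction of Hopkins et al. [5], recalled in Section 3. To our knowledge, its $O(m/\epsilon^2)$ is the best previously published bound that applies to arbitrary learners and distributions.

The less noisy order [9] compares channels through $\chi^2$-divergences [10], and the second step in the proof of Theorem 2 is a comparison of this classical kind. It cannot place a noisy channel above an erasure channel. Kougang-Yombi and Hązła [11] relaxed the order by allowing a deficit in mutual information. We need instead to control the risk of a single prediction.

The proofs borrow several tools:

- leave-one-out prediction [12];
- the minimax theorem, used recently for noise-tolerant learning in [13];
- the telescoping argument behind the pinning lemma [14], [15];
- the log-Laplace transform of a convex body [16], with the shrinking argument of [17].

Section 2 fixes notation and Section 3 recalls the known reduction. Section 4 states the general theorem, Section 5 gives the sharp binary results, and Section 6 treats estimated noise rates. Section 7 contains the proofs and Section 8 concludes.

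## 2 Problem Setup

Let $P$ be the law of $(X,Y,\hat Y)$, where $Y\in\{1,\dots,K\}$, $K\ge2$, is the clean label and the noisy label $\hat Y$ takes finitely many values. Let $D$ and $D_\rho$ be the laws of $(X,Y)$ and $(X,\hat Y)$. Write $\eta(x)$ for the vector of probabilities $P(Y=k|X=x)$.

A *decoder* is a function $r=(r_1,\dots,r_K)$ of the noisy label. We fix $\kappa\in(0,1]$ such that $\max r_k-\min r_k\le1/\kappa$ for all $k$, and define the bias $\Delta$ by
$$\Delta^2=E\,\big\|E[r(\hat Y)|X]-\eta(X)\big\|_1^2 .$$
If the noise is class-conditional with a known transition matrix of rank $K$, inverting the matrix gives a decoder with $\Delta=0$.

In the binary case the labels are $\pm1$, $\eta(x)$ denotes $P(Y=+1|X=x)$, and label $y$ is flipped with probability $\rho_y$. We then take
$$\kappa=1-\rho_{+1}-\rho_{-1}>0,\qquad r_{+1}(\hat y)=\frac{1_{\hat y=+1}-\rho_{-1}}{\kappa},\qquad r_{-1}=1-r_{+1}.$$

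The loss $\ell(a,y)$ is defined on an arbitrary action space and takes values in $[0,1]$. Other bounded losses are covered by rescaling. A *learner* is a measurable, possibly randomized, map from a sample and a test input to an action. A clean learner $A$ receives $S\sim D^m$, and a noisy learner $B$ receives a sample from $D_\rho^n$. Both are evaluated on a fresh clean example:
$$R(A)=E\,\ell(A(S,X),Y),\qquad \mathcal E(A)=R(A)-R^*,$$
and likewise for $B$. Here $R^*$ is the Bayes risk of $D$. Logarithms are natural.

## 3 The Traditional Reduction

The reduction of [5] runs $A$ on every labeling of $m$ training inputs, and selects one of the $K^m$ resulting predictors on the remaining data. With noisy labels, the selection can use the corrected loss $\sum_k r_k(\hat Y)\ell(a,k)$ of [3]. For fixed $K$ and $\Delta=0$, Hoeffding's inequality and a union bound give
$$R(B)\le R(A)+O\Big(\sqrt{m/(\kappa^2n)}\Big).$$

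We keep the same candidates but let the choice depend on the test input. We say that $B$ *reweights* $A$ if its prediction at $x$ is $A(S',x)$, where $S'$ consists of $m$ of the training inputs with some labels. The set $S'$ is drawn with non-negative weights that depend on the noisy sample and on $x$.

## 4 Learning with Reweighted Predictions

Our first main result holds for every learner and every distribution.

**Theorem 1.** *Fix a decoder, a loss and a clean learner $A$ with sample size $m$. Let $\gamma\in(0,1/3]$ and*
$$n\ge\frac{96K\,(m+4\log(1/\gamma))}{\kappa^2\gamma}.$$
*There is a noisy learner $B$ with sample size $n$ that reweights $A$ and satisfies, for every law $P$,*
$$R(B)\le R(A)+3K^2\gamma\log\frac1\gamma+\frac{K\Delta^2}{\gamma}.$$

For known noise and fixed $K$, it follows that $\tilde O(m/(\kappa^2\epsilon))$ noisy examples give $R(B)\le R(A)+\epsilon$. The coefficient of $R(A)$ is one, so the result is also meaningful for misspecified learners far from the Bayes risk.

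The idea is as follows. By the minimax theorem we may assume that the distribution is drawn from a known prior. A clean label at $x'$ can then be worth more than many noisy labels, for predicting at $x$, only if the label at $x$ covaries with an unlikely outcome at $x'$. But covariance is symmetric. In that case the noisy label at $x$ changes the small probability at $x'$ by a large relative amount, and a bounded potential limits the total of such changes.

**Remark 1.** The weights solve a linear feasibility problem of exponential size. A general polynomial-time construction should not be expected: applied to Gaussian elimination, it would learn parities with noise [20].

## 5 Measuring the Price of Anchor Points

In this section the labels are binary and the noise rates are known. For $c\in(0,1/2]$, define the *anchor mass at scale $c$* by
$$\mu_c(D)=E\,\frac{c}{c+\min\{\eta(X),1-\eta(X)\}}\in[c,1].$$
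It is a smoothed version of the probability that the clean label is within $c$ of being certain. The two upper bounds below assume
$$n\ge \frac{C\,(m+\log(1/c))}{\kappa^2c},\tag{1}$$
where $C$ is an absolute constant ($2^{18}$ suffices).

### 5.1 General Losses

For the excess risk, the factor $\log(1/\gamma)$ in the error term of Theorem 1 can be removed.

**Theorem 2.** *Fix a loss, a clean learner $A$ with sample size $m$, and $\mu\in[c,1]$. Under (1), there is a noisy learner $B$ that reweights $A$ and satisfies*
$$\mathcal E(B)\le2\,\mathcal E(A)+7c\sqrt\mu$$
*for every $D$ with $\mu_c(D)\le\mu$. The choice $\mu=1$ covers all distributions.*

### 5.2 The Square Loss

For $\ell(a,y)=(a-1_{y=+1})^2$ with $a\in[0,1]$, the price is squared.

**Theorem 3.** *For the square loss and any clean learner $A$ with sample size $m$, under (1) there is a noisy learner $B$ such that, for every $D$,*
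$$R(B)\le R(A)+3c^2\mu_c(D).$$

### 5.3 Lower Bounds

Let $0<\mu\le1$, $0<c\le\mu/8$, $\alpha=c\sqrt\mu$, and let $d$ be a positive integer. Take $d$ *key* points, each of mass $\mu/(2d)$, and $d$ *query* points, each of mass $(1-\mu/2)/d$. For $\theta\in\{0,1\}^d$, define $D_\theta$ by
$$\eta(\text{key }j)=\theta_jc,\qquad \eta(\text{query }j)=\tfrac12+(2\theta_j-1)\alpha .$$
A single positive clean label at key $j$ reveals $\theta_j$.

**Theorem 4.** *Let $\rho=\min(\rho_{+1},\rho_{-1})>0$. Every $D_\theta$ has $\mu_c(D_\theta)\le\mu$, and the following hold.*

*(i) For every $m$, there are clean learners whose excess risk on every $D_\theta$ is at most $2\alpha e^{-m\mu c/(2d)}$ for the 0-1 loss, and at most $5\alpha^2e^{-m\mu c/(2d)}$ for the square loss.*

*(ii) If $n\le\rho d/(18\kappa^2\alpha^2)$, every noisy learner has, on some $D_\theta$, excess risk at least $\alpha/4$ for the 0-1 loss, and at least $\alpha^2/8$ for the square loss.*

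Suppose that $m\mu c\ge12$ and take $d=\lfloor m\mu c/12\rfloor$. The bounds in (i) are then below $\alpha/200$ and $\alpha^2/80$, while (ii) applies to all $n\le\rho m/(432\kappa^2c)$. In this range, Theorems 2 and 3 are therefore sharp up to constants depending only on $\rho$. For $K=2$, Theorem 1 is sharp up to its logarithmic factor.

For a family $\mathcal D$ of distributions, let $m_{\mathcal D}(\epsilon)$ and $n_{\mathcal D}(\epsilon)$ be the least clean and noisy sample sizes at which some learner has excess risk at most $\epsilon$ throughout $\mathcal D$. Put $p=2$ for the square loss and $p=1$ for a general loss. The lower bounds below concern the square and 0-1 losses, with $\rho>0$.

**Corollary 1.** *There is an absolute constant $C'$ such that, for all sufficiently small $\epsilon$ and every $\mathcal D$,*
$$n_{\mathcal D}(3\epsilon)\le C'\,\frac{m_{\mathcal D}(\epsilon)+\log(1/\epsilon)}{\kappa^2\epsilon^{1/p}}.$$
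*For every $m\ge1/\epsilon$, some $\mathcal D$ has $m_{\mathcal D}(\epsilon)\le m$ and $n_{\mathcal D}(3\epsilon)\ge\rho m/(C'\kappa^2\epsilon^{1/p})$.*

**Corollary 2.** *Let $0<a\le p$. If the clean minimax excess risk of $\mathcal D$ is $O(m^{-a})$, then its noisy minimax excess risk is $O(n^{-pa/(p+a)})$. For some such $\mathcal D$ it is $\Omega(n^{-pa/(p+a)})$.*

For example, in classification a clean rate $m^{-1/2}$ can deteriorate to $n^{-1/3}$, but no further.

## 6 Learning with Estimated Noise Rates

Because Theorem 1 allows a biased decoder, it can be combined with any estimator of the noise rates, including the anchor point estimator of [1].

**Corollary 3.** *Let $\hat\rho_{\pm1}$ be computed from a separate sample, with $1-\hat\rho_{+1}-\hat\rho_{-1}\ge\kappa_0$ for a fixed $\kappa_0\in(0,1]$. Let $n$ be as in Theorem 1 with $K=2$ and $\kappa=\kappa_0$. There is a noisy learner, using only the estimated rates, such that for all $D$ and all true rates,*
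$$R(B)\le R(A)+12\gamma\log\frac1\gamma+\frac{8\,E\max_y|\hat\rho_y-\rho_y|^2}{\kappa_0^2\gamma}.$$

An estimation error of order $\kappa_0\gamma$ thus changes only the constant, however sensitive $A$ is to wrong labels.

**Remark 2.** Some knowledge of the noise is necessary to improve on $m/\epsilon^2$. In Section 5.3 with $\mu=1$, give key $j$ the value $\eta=3/4$ and no flips if $\theta_j=0$, and the value $\eta=1$ and flip probability $1/4$ if $\theta_j=1$. Negative clean labels still reveal $\theta_j$, now for $d$ of order $m$. Noisy labels at the keys reveal nothing, so the proof of Theorem 4(ii) forces $n=\Omega(m/\alpha^2)$.

## 7 Proof

### 7.1 Three Lemmas

**Reduction to a prior.** Fix a *pool* $x_1,\dots,x_{n+1}$. A *state* $\theta$ lists a joint law of $(Y_i,\hat Y_i)$ for each $i$, and the pairs are independent given $\theta$. Let $\eta_i=\eta_i(\theta)$ be the law of $Y_i$. All states are admissible for Theorem 1. For Theorems 2 and 3, the admissible states are those that obey the given noise rates.

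Let $\mathcal A_i$ be the finite list of possibly random actions $A(S',x_i)$, where $S'$ ranges over all ordered $m$-tuples of other pool points and all their labelings. Identify an action with its vector of expected losses in $[0,1]^K$, and put
$$\Phi_i(p)=\min_{z\in\mathcal A_i}\langle p,z\rangle .$$
In Sections 7.1–7.4, the letter $p$ denotes the argument of such functions, usually a posterior mean.

A *rule* $W$ maps $(i,(\hat Y_j)_{j\ne i})$ to a probability vector on $\mathcal A_i$. Let $R_\theta(W)$ be its expected loss on $Y_I$ for a uniform index $I$. Let $R_\theta(A)$ be the expected loss of $A$ on $Y_I$ when it is trained on a random ordered $m$-tuple of other points with their clean labels.

**Lemma 1.** *Let $f(\theta)$ be continuous in $\theta$ and measurable in the pool. Suppose that $\min_WE R_\theta(W)\le Ef(\theta)$ for every pool and every finitely supported prior on admissible states. Then one noisy learner $B$, which picks its action from the lists $\mathcal A_i$, satisfies $R(B)\le Ef(\theta_P)$ for every $P$ with admissible conditional laws. Here the pool is i.i.d., and $\theta_P$ lists the conditional laws of $(Y,\hat Y)$ at its points. Moreover, $ER_{\theta_P}(A)=R(A)$.*

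*Proof.* The rules form a compact convex set, and $R_\theta(W)$ is linear in $W$. By von Neumann's minimax theorem, any finitely many of the inequalities $R_\theta(W)\le f(\theta)$ have a common solution. By compactness, all of them do. Countably many of them define the same solution set, so the solution of least Euclidean norm is measurable in the pool.

The learner $B$ inserts the test input at a uniform position among the $n$ training inputs and applies this rule. The resulting pool is i.i.d. and independent of the position. Hence $R(B)=ER_{\theta_P}(W)\le Ef(\theta_P)$. The last claim follows from exchangeability. ∎

**Interpolation.** From now on fix a pool and a prior. An *observation type* $U$ attaches a finite-valued variable $U_i$ to each point, independently across points given $\theta$. Examples are $Y$ and $\hat Y$.

Given two types $U,V$ and $s+t\le n$, choose $I$ and $s+t$ further distinct indices uniformly at random. Let $\mathcal F_{s,t}$ be generated by the indices, the values of $U$ at the first $s$ further points, and the values of $V$ at the other $t$. The Bayes risk with $s$ observations of type $U$ is
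$$Q_U(s)=E\,\Phi_I(E[\eta_I|\mathcal F_{s,0}])\in[0,1].$$
It is non-increasing in $s$, and
$$\min_WER_\theta(W)=Q_{\hat Y}(n),\qquad Q_Y(m)\le ER_\theta(A).\tag{2}$$

A *potential* is a function
$$\Psi(s,t)=E\,F_I(E[g_I(\theta)|\mathcal F_{s,t}]),$$
where each $g_i$ is vector-valued and each $F_i$ is convex. By Jensen's inequality, it is non-decreasing in $s$ and $t$.

If $s+t<n$, choose one more unused index $J$. Conditionally on $\mathcal F_{s,t}$ and $J$, let the *gain* $G(U_J)$ be the expected increase in $F_I(E[g_I|\cdot])$ when $U_J$ is revealed. The increments of $\Psi$ in $s$ and in $t$ are $EG(U_J)$ and $EG(V_J)$. Since $I$ and $J$ are exchangeable, the increment in $t$ can equally be computed by evaluating the potential at $J$ and revealing $V_I$.

**Lemma 2.** *Let $L\ge1$, and let $\Psi,\Gamma$ be potentials with $0\le\Gamma\le\Gamma_{\max}$. Suppose that, whenever $s+t<n$,*
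$$\Psi(s+1,t)-\Psi(s,t)\le L\big[\Psi(s,t+1)-\Psi(s,t)\big]+\Gamma(s,t+1)-\Gamma(s,t).\tag{3}$$
*Then, for $1\le n'\le n$ and $\xi\sim\mathrm{Bin}(\lceil n'/2\rceil,1/L)$,*
$$\Psi(0,n')\ge E\Psi(\xi,0)-\Gamma_{\max}/L .$$

*Proof.* Let $h=\lceil n'/2\rceil$ and $\xi_j\sim\mathrm{Bin}(j,1/L)$. For $0\le j\le h$, put
$$a_j=\frac1h\sum_{t=h}^{2h-1}E\Psi(\xi_j,t-j).$$
Writing $u=t-j-1$, we have
$$\begin{aligned}a_{j+1}-a_j&=\frac1h\sum_tE\Big[\frac{\Psi(\xi_j+1,u)-\Psi(\xi_j,u)}L-\big(\Psi(\xi_j,u+1)-\Psi(\xi_j,u)\big)\Big]\\&\le\frac1{hL}\sum_tE\big[\Gamma(\xi_j,u+1)-\Gamma(\xi_j,u)\big]\le\frac{\Gamma_{\max}}{hL},\end{aligned}$$
because the last sum telescopes. Hence $a_h\le a_0+\Gamma_{\max}/L$. Monotonicity gives $a_0\le\Psi(0,n')$ and $a_h\ge E\Psi(\xi,0)$. ∎

We use this together with the Chernoff bound $P(\xi<E\xi/2)\le e^{-E\xi/8}$. For $\gamma\in(0,1)$, it gives
$$E\xi\ge2m+8\log(1/\gamma)\quad\Longrightarrow\quad EQ_Y(\xi)\le Q_Y(m)+\gamma.\tag{4}$$

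**The gain from a noisy label.** For a convex function $b\ge0$ on $(0,1]$ with $\int_0^1ub(u)\,du<\infty$, put
$$\beta_b(q)=\int_q^1(u-q)\,b(u)\,du .$$
Then $\beta_b''=b$ and $0\le\beta_b(q)\le\int_q^1ub(u)\,du$.

**Lemma 3.** *Let $Z$ be a bounded random vector with mean $p$. Let $\varphi(V)$ take values in an interval of length $1/\kappa$, and let $v=\mathrm{Cov}(Z,\varphi(V))$. For convex $F$,*
$$EF(E[Z|V])-F(p)\ge\tfrac12\big[F(p+\kappa v)+F(p-\kappa v)\big]-F(p).$$
*For scalar $Z$ and $F(p)=p^2$, the right side equals $\kappa^2v^2$. For $Z\in[0,1]$, $p>0$ and $F=\beta_b$, it is at least $\kappa^2v^2b(p)/2$.*

*Proof.* Using only $V$ and independent randomness, draw a sign $T$ with $E[T|V]=\kappa(\varphi(V)-E\varphi(V))\in[-1,1]$. The sign is uniform, and $E[Z|T]=p+T\kappa v$. Jensen's inequality gives the first claim. For $F=\beta_b$ and $h=\kappa|v|$, the right side equals
$$\int_0^h(h-u)\,\frac{b(p+u)+b(p-u)}2\,du,$$
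which is at least $b(p)h^2/2$ because $b$ is convex. ∎

### 7.2 Proof of Theorem 1

We use two published facts [18]. Linear images of log-concave distributions are log-concave. A centered log-concave real variable $\zeta$ with standard deviation $\sigma$ satisfies $P(|\zeta|>t\sigma)\le e^{1-t}$ for all $t\ge0$.

Let $\mathcal K\subseteq[0,1]^K$ be a polytope, and let $\nu$ be the uniform distribution on it, within its affine hull. Define
$$\Phi(p)=\min_{z\in\mathcal K}\langle p,z\rangle,\qquad\psi(p)=\gamma\log\int e^{-\langle p,z\rangle/\gamma}\,d\nu(z),\qquad p\in\mathbb R^K .$$
The function $\psi$ is convex and 1-Lipschitz for $\|\cdot\|_1$.

For fixed $p$, let $\nu_p$ have $\nu$-density proportional to $e^{-\langle p,z\rangle/\gamma}$, and let $\mathrm{sd}(w)$ be the standard deviation of $\langle w,z\rangle$ under $\nu_p$. Put
$$\Lambda(w)=\psi(p+w)-\psi(p)-\langle\nabla\psi(p),w\rangle,\qquad\varsigma(w)=\min\{1,\mathrm{sd}(w)/\gamma\}.$$
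The function $\varsigma$ is even and subadditive, and $\mathrm{sd}(w)\le\|w\|_1$.

**Lemma 4.**

*(a) For probability vectors $p$, we have $0\le-\psi(p)-\Phi(p)\le\gamma+K\gamma\log(1/\gamma)$.*

*(b) For $q\in(0,1]$, we have $q\Lambda(v/q)\le6\|v\|_1\varsigma(v)/q$.*

*(c) We have $\Lambda(\kappa v)+\Lambda(-\kappa v)\ge\gamma\kappa^2\varsigma(v)^2/2$.*

*Proof.* (a) The first inequality is immediate. If $z^*$ attains $\Phi(p)$, the set $(1-\gamma)z^*+\gamma\mathcal K$ has measure at least $\gamma^K$, and $\langle p,z\rangle\le\Phi(p)+\gamma$ on it. This gives the second.

(b) We have $\Lambda(w)=\gamma\log Ee^\zeta$, where $\zeta=-\langle w,z-Ez\rangle/\gamma$ and $z\sim\nu_p$. In particular $\Lambda(w)\le\|w\|_1$. The variable $\zeta$ is centered and log-concave, with standard deviation $\sigma=\mathrm{sd}(w)/\gamma$. The tail bound gives $E|\zeta|^j\le e\,j!\,\sigma^j$. If $\sigma\le1/2$, then $Ee^\zeta\le1+e\sum_{j\ge2}\sigma^j\le1+6\sigma^2$. In all cases, therefore,
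$$\Lambda(w)\le\|w\|_1\min\{1,6\,\mathrm{sd}(w)/\gamma\}.$$
Now take $w=v/q$.

(c) With an independent copy $\zeta'$ of $\zeta$,
$$\Lambda(w)+\Lambda(-w)=\gamma\log E\cosh(\zeta-\zeta')\ge\gamma\log(1+\sigma^2).$$
Take $w=\kappa v$, so that $\sigma\ge\kappa\varsigma(v)$, and use $\log(1+x)\ge x/2$ on $[0,1]$. ∎

**Proof of Theorem 1.** Take $U=Y$ and $V=\hat Y$. Write
$$g_i=E[r(\hat Y_i)|\theta]=\eta_i+e_i,\qquad\delta^2=E\|e_I\|_1^2 .$$
Let $\Psi$ be the potential formed from these $g_i$, with $F_i$ equal to the function $\psi$ of the convex hull of $\mathcal A_i$.

Condition on $\mathcal F_{s,t}$ and $J$, and put
$$p=Eg_I,\qquad q_k=E\eta_{J,k},\qquad v_k=\mathrm{Cov}(g_I,\eta_{J,k}),\qquad v_k'=\mathrm{Cov}(g_I,e_{J,k}).$$
Classes with $q_k=0$ have $v_k=0$ and are omitted from (5) and (6).

*The clean gain.* The outcome $Y_J=k$ has probability $q_k$ and moves $p$ to $p+v_k/q_k$. Thus $G(Y_J)=\sum_kq_k\Lambda(v_k/q_k)$. Let $b(q)=1/(q(q+\gamma))$, which is convex.

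- If $q\ge\gamma$, the bound in Lemma 4(b) is at most $3\varsigma(v)^2+3\|v\|_1^2/q^2$.
- If $q<\gamma$, it is at most $6\|v\|_1^2/(\gamma q)$.

Hence
$$G(Y_J)\le\sum_k\big[3\varsigma(v_k)^2+12\|v_k\|_1^2\,b(q_k)\big].\tag{5}$$

*The noisy gain.* We have $\mathrm{Cov}(g_I,r_k(\hat Y_J))=v_k+v'_k$. Lemmas 3 and 4(c) give $G(\hat Y_J)\ge\gamma\kappa^2\varsigma(v_k+v_k')^2/4$ for every $k$. Also $\varsigma(v_k)^2\le2\varsigma(v_k+v_k')^2+2\|v_k'\|_1^2/\gamma^2$. With $L=24K/(\kappa^2\gamma)$, we obtain
$$G(Y_J)\le L\,G(\hat Y_J)+\sum_k\Big[12\|v_k\|_1^2\,b(q_k)+\frac{6\|v_k'\|_1^2}{\gamma^2}\Big].\tag{6}$$

*Exchanging the two points.* The $l$th coordinate of $v_k$ is also $\mathrm{Cov}(\eta_{J,k},r_l(\hat Y_I))$, and some coordinate has absolute value at least $\|v_k\|_1/K$. By Lemma 3, revealing $\hat Y_I$ raises $\beta_b(q_k)$ in expectation by at least $\kappa^2\|v_k\|_1^2b(q_k)/(2K^2)$. In the same way, it raises $(Ee_{J,k})^2$ by at least $\kappa^2\|v_k'\|_1^2/K^2$.

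Taking expectations in (6) therefore proves (3) for
$$\Gamma(s,t)=\frac{K^2}{\kappa^2}\,E\sum_k\Big[24\,\beta_b\big(E[\eta_{I,k}|\mathcal F_{s,t}]\big)+\frac6{\gamma^2}\big(E[e_{I,k}|\mathcal F_{s,t}]\big)^2\Big].$$
Since $\beta_b\le\log(1+1/\gamma)$, we may take
$$\Gamma_{\max}/L=K^2\gamma\log(1+1/\gamma)+K\delta^2/(4\gamma).$$

*Conclusion.* Apply Lemma 2 with $n'=n$. The assumption on $n$ gives $E\xi\ge n/(2L)\ge2m+8\log(1/\gamma)$, so (4) applies. Replacing $g_I$ by $\eta_I$ changes $\Psi$ by at most $\delta$. Lemma 4(a) now yields
$$Q_{\hat Y}(n)\le Q_Y(m)+2\gamma+K\gamma\log(1/\gamma)+2\delta+\Gamma_{\max}/L .$$
We have $2\delta\le\gamma+\delta^2/\gamma$. For $\gamma\le1/3$, we also have $\log(1/\gamma)\ge1$ and $\log(1+1/\gamma)\le1.3\log(1/\gamma)$. Since $K\ge2$, it follows that
$$Q_{\hat Y}(n)\le Q_Y(m)+3K^2\gamma\log(1/\gamma)+K\delta^2/\gamma .$$
By (2), Lemma 1 applies to
$$f(\theta)=R_\theta(A)+3K^2\gamma\log\frac1\gamma+\frac K{\gamma(n+1)}\sum_i\|e_i\|_1^2 .$$
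The expectation $Ef(\theta_P)$ is the claimed bound. ∎

### 7.3 Proof of Theorem 2

Put $\sigma=c\sqrt\mu\ge c^{3/2}$ and $\lambda=\kappa^2c\le1/2$. Under the fixed prior, let
$$\bar\mu=E\,\frac c{c+\min\{\eta_I,1-\eta_I\}}.$$
As a function of the probability of the label $+1$, each $\Phi_i$ is concave and piecewise linear with slopes in $[-1,1]$. Thus
$$\Phi_i(p)=(\text{affine in }p)-\sum_\tau\omega_{i,\tau}|p-\tau|,\qquad\omega_{i,\tau}\ge0,\quad\sum_\tau\omega_{i,\tau}\le1 .$$

Let $Y_i^c$ be $Y_i$ flipped with probability $c/(1+2c)$. Let $O_i$ show $Y_i^c$ with probability $\lambda$ and $\hat Y_i$ otherwise, together with a flag saying which is shown. For any potential,
$$G(O_J)=\lambda G(Y_J^c)+(1-\lambda)G(\hat Y_J).\tag{7}$$
We pass from $Y$ to $O$, and then from $O$ to $\hat Y$.

**Step 1: from $Y$ to $O$.** Let $\psi(u)=\sqrt{u^2+\sigma^2}$. Then $0\le\psi(u)-|u|\le\sigma$ and $\psi''=\sigma^2/\psi^3\le1/\psi$. Use the potential with $g_i=\eta_i$ and $F_i(p)=\sum_\tau\omega_{i,\tau}\psi(p-\tau)$.

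Condition on $\mathcal F_{s,t}$ and $J$, and first consider a single term $\psi(p-\tau)$. Put
$$u=E\eta_I-\tau,\qquad\bar u=\psi(u),\qquad\Lambda(w)=\psi(u+w)-\psi(u)-\psi'(u)w .$$
Let $v=\mathrm{Cov}(\eta_I,\eta_J)$ and $\bar v=\min\{|v|,\bar u\}$. For $k=\pm1$, let $q_k=P(Y_J=k)$ and $\phi_k(q)=q\Lambda(kv/q)$. The outcome $Y_J^c=k$ has probability $(q_k+c)/(1+2c)$ and moves $u$ by $kv/(q_k+c)$. Therefore
$$G(Y_J)=\sum_k\phi_k(q_k),\qquad G(Y_J^c)=\frac1{1+2c}\sum_k\phi_k(q_k+c).$$
We may assume that both $q_k$ are positive, since otherwise all gains vanish.

With $w=kv/q$, differentiation gives
$$-\phi_k'(q)=\int_0^wy\,\psi''(u+y)\,dy=\psi(u)-\frac{\sigma^2+u(u+w)}{\psi(u+w)}.$$
The last expression is at most $2\bar u$ by the Cauchy–Schwarz inequality. If $|w|\le\bar u/2$, then $\psi''\le2/\bar u$ on the range of integration, so the integral is at most $w^2/\bar u$. In either case,
$$-\phi_k'(q)\le8\min\{w^2,\bar u^2\}/\bar u.$$
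For $q\le1$, it follows that
$$\phi_k(q)-\phi_k(q+c)\le\frac{8c\bar v^2}{q^2\bar u}\le\frac{8\sigma^2\bar v^2}{c\bar u^3}+\frac{8c^2v^2}{\sigma q^3}.\tag{8}$$
The second inequality is checked separately for $\bar u\le\sigma q/c$ and $\bar u>\sigma q/c$.

For $|y|\le\bar u$, we have $\psi''(u+y)\ge\sigma^2/(8\bar u^3)$. Lemma 3, with the step reduced from $\kappa|v|$ to $\kappa\bar v$, gives $G(\hat Y_J)\ge\kappa^2\sigma^2\bar v^2/(16\bar u^3)$. So the first term on the right of (8) is at most $128\,G(\hat Y_J)/\lambda$.

Define the convex function
$$b(q)=\frac{32c^2}{\sigma q(q+c)^2}.$$
For $q\ge c$, the second term on the right of (8) is at most $v^2b(q)$. For $q<c$, we use $\psi''\le1/\sigma$ directly to get $\phi_k(q)\le v^2/(2\sigma q)\le v^2b(q)$. Summing over $k$ and using (7),
$$\begin{aligned}G(Y_J)&\le2G(Y_J^c)+\frac{256}\lambda G(\hat Y_J)+v^2\sum_kb(q_k)\\&\le\frac{512}\lambda G(O_J)+v^2\sum_kb(q_k).\end{aligned}$$
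Since $\sum_\tau\omega_{I,\tau}\le1$, the same inequality holds for $F_I$.

By Lemma 3 and (7), revealing $O_I$ raises $\beta_b(q_k)$ in expectation by at least $\kappa^2v^2b(q_k)/4$. Hence (3) holds with
$$L=512/\lambda,\qquad\Gamma=4\kappa^{-2}E\sum_k\beta_b(q_k).$$
We have $\beta_b(q)\le32c^2/(\sigma(q+c))$. By Jensen's inequality, $\Gamma$ only increases when the posterior means $q_k$ are replaced by the true probabilities $\eta_J$ and $1-\eta_J$. We may therefore take $\Gamma_{\max}=256c\bar\mu/(\kappa^2\sigma)$, so that $\Gamma_{\max}/L=c^2\bar\mu/(2\sigma)$.

Apply Lemma 2 with $n'=\lfloor n/8\rfloor$. By (1), we can use (4) with $\gamma=\sigma$. The affine part of $\Phi_I$ has the same expectation under all observations, and replacing $\psi$ by $|\cdot|$ costs at most $\sigma$. Thus
$$Q_O(n')\le Q_Y(m)+2\sigma+\frac{c^2\bar\mu}{2\sigma}.\tag{9}$$

**Step 2: from $O$ to $\hat Y$.** Let $Q^\circ=E\Phi_I(\eta_I)$. For each $\tau$, let $g_+$ and $g_-$ be the posterior means of $(\eta_I-\tau)_+$ and $(\tau-\eta_I)_+$. With $s$ observations of any type $U$,
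$$Q_U(s)-Q^\circ=2E\sum_\tau\omega_{I,\tau}\min\{g_+,g_-\}.$$
Define $H_U(s)$ by the same formula, with the minimum replaced by the concave function $g_+g_-/(g_++g_-)$, taken to be $0$ at the origin. Then
$$0\le H_U(s)\le Q_U(s)-Q^\circ\le2H_U(s),\tag{10}$$
and the negative of this expression defines a potential.

We compute its gains for one $\tau$. They vanish unless $g_+g_->0$. Reweight the posterior by $(\eta_I-\tau)_+$ and by $(\tau-\eta_I)_+$, and let $y_+$ and $y_-$ be the resulting means of $\eta_J$. Let $\bar y=(g_+y_++g_-y_-)/(g_++g_-)$.

Consider a binary observation that equals $+1$ with probability $k_0+k_1\eta_J$ given $\theta$. The expected decrease in $g_+g_-/(g_++g_-)$ is
$$\frac{g_+^2g_-^2\,(y_+-y_-)^2}{(g_++g_-)^3}\cdot\frac{k_1^2}{(k_0+k_1\bar y)(1-k_0-k_1\bar y)}.$$
Indeed, regard the two reweighted posteriors as hypotheses with prior odds $g_+:g_-$. By homogeneity, the decrease is $g_++g_-$ times the variance of the updated probability of the first hypothesis, which is the displayed quantity.

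Only the second factor depends on the observation. For $\hat Y_J$, it is at least $4\kappa^2$. For $Y_J^c$, it equals $1/((\bar y+c)(1-\bar y+c))\le1/c$. Hence $\lambda G(Y_J^c)\le G(\hat Y_J)/4$, and (7) gives $G(O_J)\le2G(\hat Y_J)$.

Apply Lemma 2 with $U=O$, $V=\hat Y$, $L=2$, $\Gamma=0$ and all $n$ observations. The binomial variable has mean at least $n/4$, so it falls below $n/8$ with probability at most $e^{-n/32}\le\sigma$. Hence $H_{\hat Y}(n)\le H_O(n')+\sigma$. Together with (9) and (10), this gives
$$Q_{\hat Y}(n)\le2Q_Y(m)-Q^\circ+6\sigma+c^2\bar\mu/\sigma .$$

**Conclusion.** Let $R_\theta^*$ be the Bayes risk over all actions, averaged over the pool. Let $\mu_\theta$ be the pool average of $c/(c+\min\{\eta_i,1-\eta_i\})$. Then $Q^\circ\ge ER^*_\theta$ and $\bar\mu=E\mu_\theta$. By (2), Lemma 1 applies to
$$f(\theta)=2R_\theta(A)-R_\theta^*+6\sigma+c^2\mu_\theta/\sigma .$$
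It gives $\mathcal E(B)\le2\mathcal E(A)+6\sigma+c^2\mu_c(D)/\sigma\le2\mathcal E(A)+7\sigma$. ∎

### 7.4 Proof of Theorem 3

Add to each $\mathcal A_i$ a grid of mesh at most $c^2$ in $[0,1]$. The Bayes risk over all actions is $E[p-p^2]$, where $p$ is the posterior mean of $\eta_I$. Restricting to $\mathcal A_i$ costs at most $c^4$.

Take $U=Y$, $V=\hat Y$, $g_i=\eta_i$ and $F_i(p)=p^2$. Let $v$, $q_k$ and $\bar\mu$ be as in Section 7.3, and let $b(q)=(1/q-1/c)_+$, which is convex. Then
$$G(Y_J)=\sum_k\frac{v^2}{q_k}\le\frac{2v^2}c+v^2\sum_kb(q_k),\qquad G(\hat Y_J)\ge\kappa^2v^2 .$$
By Lemma 3, inequality (3) holds with $L=2/(\kappa^2c)$ and $\Gamma=2\kappa^{-2}E\sum_k\beta_b(q_k)$.

We have $\beta_b(q)\le(c/2)1_{q<c}$, and at most one of $\eta_J$ and $1-\eta_J$ is below $c$. Jensen's inequality gives $\Gamma\le2c\bar\mu/\kappa^2$, so we may take $\Gamma_{\max}/L=c^2\bar\mu$.

By (1), the binomial variable in Lemma 2 is below $m$ with probability at most $c^3$. Since $\bar\mu\ge c$,
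$$Q_{\hat Y}(n)\le ER_\theta(A)+c^2\bar\mu+c^3+c^4\le ER_\theta(A)+3c^2\bar\mu .$$
Apply Lemma 1 with $f(\theta)=R_\theta(A)+3c^2\mu_\theta$. ∎

### 7.5 Proof of Theorem 4

The keys contribute at most $\mu/2$ to $\mu_c(D_\theta)$. Since $\alpha\le1/8$, the queries contribute at most $4c\le\mu/2$.

(i) Set $\hat\theta_j=1$ if the sample contains a positive label at key $j$, and $\hat\theta_j=0$ otherwise. Predict optimally for $D_{\hat\theta}$. Each $\hat\theta_j$ is wrong with probability at most $(1-\mu c/(2d))^m\le e^{-m\mu c/(2d)}$. A wrong coordinate costs at most $2\alpha/d$ in the 0-1 loss, and at most $(\mu c^2/2+4\alpha^2)/d\le5\alpha^2/d$ in the square loss.

(ii) We use Assouad's method [19]. All conditional probabilities of the noisy label lie in $[\rho,1-\rho]$. For two Bernoulli laws with parameters $x,y$ in this interval, the Kullback–Leibler divergence is at most $2(x-y)^2/\rho$.

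If $\theta$ and $\theta'$ differ in one coordinate, the divergence between their noisy samples is therefore at most
$$n\cdot\frac{2\kappa^2}\rho\cdot\frac{\mu c^2/2+4\alpha^2}d=\frac{9n\kappa^2\alpha^2}{\rho d}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta$, any guess of $\theta_j$ is thus wrong with probability at least $1/4$.

The prediction at query $j$, thresholded at $1/2$ for the square loss, is such a guess. A wrong guess has conditional excess risk $2\alpha$ for the 0-1 loss and at least $\alpha^2$ for the square loss. The queries have total mass at least $1/2$, which gives both bounds. ∎

### 7.6 Proofs of the Corollaries

**Corollary 1.** For the upper bounds, use Theorem 2 with $\mu=1$ and $c=\epsilon/7$, or Theorem 3 with $c=\sqrt{\epsilon/3}$.

For the lower bounds, use Theorem 4 with $\mu=1$ and $d=\lfloor mc/12\rfloor\ge1$, where $c=16\epsilon$ for $p=1$ and $c=6\sqrt\epsilon$ for $p=2$. The clean excess risk is at most $\epsilon$. The noisy excess risk exceeds $3\epsilon$ for all $n\le\rho m/(432\kappa^2c)$. ∎

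**Corollary 2.** For the upper bound, apply Theorem 2 or 3 with $c=n^{-a/(p+a)}$ and $m=\lfloor\kappa^2cn/(2C)\rfloor$. For large $n$, condition (1) holds and the excess risk is $O(m^{-a}+c^p)=O(n^{-pa/(p+a)})$.

For the lower bound, for each large $n$ take the family of Section 5.3 with
$$\mu=1,\qquad c=\Big(\frac\rho{18\kappa^2n}\Big)^{a/(p+a)},\qquad d=\lceil c^{1-p/a}\rceil\le2c^{1-p/a}.$$
Place these families on disjoint input sets, so that the test input identifies the family, and let $\mathcal D$ be their union. Since $e^{-x}\le x^{-a}$ for $0<a\le2$, the clean excess risk at any sample size $m$ is at most
$$5c^p\big(2d/(mc)\big)^a\le80\,m^{-a}.$$
Also $n\le\rho d/(18\kappa^2c^2)$, so the noisy minimax excess risk at sample size $n$ is at least $c^p/8$. ∎

**Corollary 3.** Condition on the estimates and use their decoder $\hat r$. With $\hat\kappa=1-\hat\rho_{+1}-\hat\rho_{-1}$,
$$E[\hat r_{+1}(\hat Y)|X]-\eta(X)=\frac{(1-\eta(X))(\rho_{-1}-\hat\rho_{-1})-\eta(X)(\rho_{+1}-\hat\rho_{+1})}{\hat\kappa}.$$
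Hence $\Delta\le2\max_y|\hat\rho_y-\rho_y|/\kappa_0$. Apply Theorem 1 and average over the estimates. ∎

## 8 Conclusions and Future Work

Every learner can be carried over to noisy labels, on every distribution, by reweighting its own predictions. For binary classification at excess risk of order $\epsilon$, one clean label is worth $\Theta(1/(\kappa^2\epsilon))$ noisy labels in the worst case. For the square loss it is worth $\Theta(1/(\kappa^2\sqrt\epsilon))$. Anchor points play two opposite roles: they reveal the noise rates, and they are where noise destroys the most information.

Our results concern expected risk and sample size, and do not give a practical algorithm. We do not know whether the factor $\log(1/\gamma)$ in the error term of Theorem 1 is necessary, and we have not optimized the dependence on $K$. It also remains to find broad classes of learners for which the weights can be computed efficiently.
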